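# Randomized gradient algorithms outpace all deterministic ones in reaching equilibria of $\ell_p$ dry friction, $1\le p<2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In $\mathbb R^d$, an inertial algorithm with dry friction $\phi=\varepsilon\|\cdot\|_p$ comes to rest at a point where $\|\nabla f\|_q\le\varepsilon$, with $1/p+1/q=1$. We study how many evaluations of $(f,\nabla f)$ are needed to find such a point. The function $f$ is bounded below, possibly nonconvex, and has a Lipschitz gradient and Hessian in the Euclidean norm. For $p=1$, we give a randomized algorithm that uses $O(\varepsilon^{-14/9}\log^5(d/\varepsilon))$ evaluations. Every deterministic algorithm needs $\Omega(\varepsilon^{-5/3})$ evaluations in a dimension polynomial in $1/\varepsilon$. We prove a polynomial gap for every $p<2$, whereas for $p=2$ both complexities are known to be of order $\varepsilon^{-7/4}$. If the third derivative is also Lipschitz, the two exponents for $p=1$ become $40/27$ and $14/9$. No sparsity assumption is made on $f$. The bounds count exact oracle calls only, and we leave open whether the randomized exponents are optimal.

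Mathematics Subject Classifications: 90C26, 90C60, 65K05, 68W20, 70F40.

Key words and phrases: dry friction; inertial proximal algorithms; finite length; nonconvex optimization; oracle complexity; randomized preconditioning.

## 1 Introduction and preliminary results

We work in $\mathbb R^d$. The Euclidean norm and the associated operator norms are written $\|\cdot\|$. We fix $p\in[1,2)$, its conjugate exponent $q\in(2,\infty]$, and $\nu\in\{2,3\}$. For $\Delta\ge1$, let $\mathcal F_\nu(d,\Delta)$ be the set of $\mathcal C^\nu$ functions $f:\mathbb R^d\to\mathbb R$ such that

$$\nabla f,\dots,\nabla^\nu f\ \text{ are 1-Lipschitz for }\|\cdot\|,\qquad f(0)-\inf f\le\Delta .$$

Other Lipschitz constants reduce to this case by scaling. A *call* at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. Computations between calls are exact and are not counted.

Adly and Attouch [2], building on [3], discretized the inclusion

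$$\ddot x(t)+\gamma\dot x(t)+\partial\phi(\dot x(t))+\nabla f(x(t))\ni0,$$

in which the convex potential $\phi$ has a sharp minimum at the origin. Their iterates have finite length, because every displacement dissipates a proportional amount of energy. The limit satisfies $-\nabla f(x_\infty)\in\partial\phi(0)$, a condition they relate to Ekeland's variational principle.

**Definition 1.1** *A point $x$ is an $\varepsilon$-equilibrium if $-\nabla f(x)\in\partial\phi(0)$ for $\phi=\varepsilon\|\cdot\|_p$, that is, if $\|\nabla f(x)\|_q\le\varepsilon$.*

The two model potentials of [2] are the Euclidean norm and the $\ell_1$ norm. The second leads to the familiar stopping test $\max_i|\partial_if(x)|\le\varepsilon$. As [2, Remark 2.3] points out, the numerical value of finite termination depends on the number of steps. We therefore ask how fast an equilibrium can be reached.

For Euclidean friction the answer in high dimension is known.

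a) For $\nu=2$, the deterministic method of Li and Lin [18] uses $O(\varepsilon^{-7/4})$ calls. This is optimal for deterministic algorithms [25] and for randomized ones [23].

b) For $\nu=3$, the deterministic method of Carmon, Duchi, Hinder and Sidford [8] has exponent $5/3$. This exponent is again optimal in both classes [24, 25].

These upper bounds apply to every $q\ge2$. The bounds $d^{1/4}\varepsilon^{-13/8}$ of [14] and $d^{1/3}\varepsilon^{-3/2}$ of [1] improve on a) only in moderate dimension. Randomization is known to help for nonsmooth functions (see [15]) and in fixed dimension [10, 26].

Our main result is that randomization gives a polynomial speedup on smooth high-dimensional problems for every $p<2$. Set

$$\alpha=\frac p{p+2},\qquad \sigma_{\rm det}=\frac{\nu+1+\alpha(\nu-1)}{\nu},\qquad \sigma_{\rm ran}=\sigma_{\rm det}-\frac{2\alpha(1-2\alpha)}{\nu}. \tag{1.1}$$

Theorem 4.1 gives a randomized algorithm that finds an $\varepsilon$-equilibrium with $O(\Delta\varepsilon^{-\sigma_{\rm ran}})$ calls, up to logarithms, the dimension entering only through these logarithms. Theorem 5.1 shows that deterministic algorithms need $\Omega(\Delta\varepsilon^{-\sigma_{\rm det}})$ calls once $d$ exceeds a polynomial in $\Delta/\varepsilon$.

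| Exponent of $1/\varepsilon$ | $p=2$, both classes (known) | $p=1$, deterministic lower bound | $p=1$, randomized upper bound |
|---|---|---|---|
| $\nu=2$ | $7/4$ | $5/3$ | $\mathbf{14/9}$ |
| $\nu=3$ | $5/3$ | $14/9$ | $\mathbf{40/27}$ |

Dry friction is used twice. First, it bounds displacements in the $\ell_p$ norm, so they are close to sparse vectors. On such vectors, random measurements of a few resolvents of the Hessian determine a good preconditioner. Second, it bounds the length of the trajectory, and hence how often the measurements must be renewed. This preconditioner and its renewal schedule (Sections 3 and 4) are the main new ingredients.

Several other ingredients come from earlier work.

- Acceleration by cuts and a slowly moving center is due to Martínez-Rubio, Bullins, Guzmán and Molina [20], for convex minimization over $\ell_p$ balls; see also [19]. We combine it with proximal steps, in the spirit of [13].
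- Our center is that of Martínez-Rubio and Guzmán [21] with a modified regularizer. It descends from the Steiner point as used in [6].
- Turning a violated convexity inequality into a decrease of $f$ comes from [8].
- Increasing the friction in stages is an analogue of the accumulated regularization of [4, 17].
- The sparse embedding argument is that of compressed sensing [7]. Old curvature information is also reused in [1, 12].
- The lower bound adapts the chain constructions of [9, 25].

Let $\varepsilon\in(0,1]$ and let $\chi\in(0,1)$ be a failure probability. The letter $C$ denotes constants that depend only on $p$. Put

$$\Theta=\log\frac{10^3d\Delta}{\varepsilon\chi},\qquad \ell=(10^{-3}\varepsilon)^{1/\nu},\qquad \eta=\ell^{\nu-1},\qquad \delta=\frac{\varepsilon\ell}8 .$$

Thus $\varepsilon=10^3\eta\ell$ and $e^{-\Theta/2}\le\ell\le1/10$.

**Lemma 1.1** *Let $\bar p=\max\{p,1+1/\Theta\}$ and $\omega=4\Theta\|\cdot\|_{\bar p}^2$. Then $\omega$ is $\mathcal C^1$ and 1-strongly convex for $\|\cdot\|_p$, and $\omega\le4\Theta\|\cdot\|_p^2$.*

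**Proof.** For $1<\bar p\le2$, the function $\frac12\|\cdot\|_{\bar p}^2$ is $\mathcal C^1$ and $(\bar p-1)$-strongly convex for $\|\cdot\|_{\bar p}$, see [5]. Since $\Theta\ge\log d$, we have $\|v\|_{\bar p}\le\|v\|_p\le e\|v\|_{\bar p}$. Finally, $e^2<8$. ■

**Lemma 1.2** *Let $f\in\mathcal F_\nu(d,\Delta)$ and let $P$ be a polynomial of degree $k$. For any $c,\xi\in\mathbb R^d$, the vector $P(\nabla^2f(c))\xi$ can be computed to any prescribed positive accuracy with $k+1$ calls.*

**Proof.** In Horner's scheme, replace each product $\nabla^2f(c)v$ by $(\nabla f(c+tv)-\nabla f(c))/t$. The error is at most $t\|v\|^2/2$, with $t>0$ at our disposal. Later products do not amplify it, because $\|\nabla^2f(c)\|\le1$. ■

We also use the Chebyshev polynomials $T_k$, which satisfy

$$|T_k|\le1\ \text{ on }[-1,1],\qquad T_k(1+t/2)\ge\tfrac12(1+\sqrt t)^k\ \text{ for }t\ge0. \tag{1.2}$$

Section 2 studies a local algorithm, assuming that a preconditioner is available. Section 3 constructs the preconditioner, and Section 4 proves the global bound. Section 5 contains the comparison with deterministic algorithms. Two auxiliary lemmas are proved in the appendix.

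## 2 An inertial proximal algorithm with increasing dry friction

In Sections 2–4, $f\in\mathcal F_\nu(d,\Delta)$. Let $\lambda\in[\ell,1]$ be a parameter, to be chosen in Section 4, and set

$$m=(\lambda/\eta)^\alpha,\qquad \beta=\eta m^2=\lambda m^{1-2/p},\qquad |v|^2=4\lambda\|v\|^2+2\beta\omega(v). \tag{2.1}$$

Then $1\le m\le1/\ell$ and $\beta\le\lambda$. The function $|\cdot|$ is a norm, whose dual is denoted by $|\cdot|_*$, and

$$4\lambda\|v\|^2\le|v|^2\le12\Theta\|v\|_p^2. \tag{2.2}$$

Write $A_c=\nabla^2f(c)+3\lambda I$. Let $\Gamma=C_0\Theta$, where $C_0\ge4$ is an absolute constant fixed in Theorem 3.1.

**Definition 2.1** *A norm $N$ is adapted at $c$ if $A_c\succeq\lambda I$ and, for all $v$,*

$$\langle A_cv,v\rangle\le N(v)^2\le\Gamma\min\big\{\|v\|^2,\ \langle A_cv,v\rangle+\beta\|v\|_p^2\big\}. \tag{2.3}$$

In this section, a center $c$ and an explicitly known norm $N$ are given. Let $X$ be the closed Euclidean ball of center $c$ and radius $\ell$, let $\iota_X$ be its indicator function, and put

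$$h(x)=f(x)+\frac{\varepsilon}{8\ell}\|x-c\|^2 .$$

The friction will grow from $\varepsilon/4$ to $\varepsilon/2$ in $J=\lceil10\Theta\rceil$ stages. For $0\le j\le J$, set

$$r_j=\frac\varepsilon4\Big(1+\frac jJ\Big),\quad \delta_j=2^{-j}\delta,\quad R_j=\frac{4J\delta_j}\varepsilon,\qquad \theta=\frac1{J^2m},\quad \zeta=\frac{\theta\delta_J}4 .$$

Then $\log(1/\zeta)\le C\Theta$. Since $2\delta_J\le e^{-6\Theta}$, we also have

$$2\delta_J\le\min\Big\{\lambda\ell^2,\ \frac{\varepsilon^2}{768\,\Theta}\Big\}. \tag{2.4}$$

### 2.1 The proximal step

An adapted norm makes a long implicit step almost as cheap as a gradient step.

**Lemma 2.1** *Let $\bar x\in X$, $y\in\mathbb R^d$, $r\ge0$ and $F=h+r\|\cdot-\bar x\|_p$. There is a procedure that uses at most $C\Theta^2$ calls and returns a point $x^+\in X$, the values $f(x^+)$ and $\nabla f(x^+)$, and the vector $g=\nabla(\frac12|\cdot|^2)(y-x^+)$. If $N$ is adapted at $c$, then:*

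*(i) for some $e$ with $\|e\|\le\zeta$,*
$$g+e\in\nabla h(x^+)+\partial\big(r\|\cdot-\bar x\|_p+\iota_X\big)(x^+); \tag{2.5}$$

*(ii) every $w\in X$ such that $h(w)\ge h(x^+)+\langle\nabla h(x^+),w-x^+\rangle$ satisfies*
$$F(w)\ge F(x^+)+\langle g,w-y\rangle+|g|_*^2-\zeta . \tag{2.6}$$

**Proof.** (i) Write $\Phi=F+\frac12|\cdot-y|^2+\iota_X=f+\Psi$, where $\Psi$ is convex and known. Starting from $u_0=c$, use the composite gradient iteration [22]

$$u_{i+1}=\operatorname{argmin}_u\big\{\langle\nabla f(u_i),u\rangle+\tfrac12N(u-u_i)^2+\Psi(u)\big\}.$$

For $x\in X$ we have $\|\nabla^2f(x)-\nabla^2f(c)\|\le\lambda$. Hence

$$-3A_c\preceq\nabla^2f(x)\preceq A_c,\qquad \nabla^2f(x)+4\lambda I\succeq A_c. \tag{2.7}$$

By the last inequality and Lemma 1.1, $\Phi$ is strongly convex. Let $u^*$ be its minimizer, $E_i=\Phi(u_i)-\Phi(u^*)$ and $v=u_i-u^*$. Then

$$E_i\ge\tfrac12\langle A_cv,v\rangle+\tfrac\beta2\|v\|_p^2\ge\max\Big\{\frac{N(v)^2}{2\Gamma},\ \frac\lambda2\|v\|^2\Big\}. \tag{2.8}$$

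The first two inequalities of (2.7), together with (2.3), give

$$\Phi(u_{i+1})\le\Phi(u)+2N(u-u_i)^2\qquad\text{for all }u\in X.$$

Taking $u=u^*$ gives $E_1\le2\Gamma\ell^2$. Taking $u=u_i+t(u^*-u_i)$ with $t=1/(8\Gamma)$ gives

$$E_{i+1}\le(1-t+4\Gamma t^2)E_i=\Big(1-\frac1{16\Gamma}\Big)E_i .$$

The optimality condition for $u_{i+1}$ provides $b\in\partial(\frac12N^2)(u_{i+1}-u_i)$ such that

$$e:=\nabla f(u_{i+1})-\nabla f(u_i)-b\ \in\ \nabla f(u_{i+1})+\partial\Psi(u_{i+1}).$$

Since $N^2\le\Gamma\|\cdot\|^2$, we have $\|e\|\le(1+\Gamma)\|u_{i+1}-u_i\|$. By (2.8), this is at most $\zeta$ after a prescribed number $C\Theta^2$ of iterations. Take the last iterate as $x^+$.

(ii) By (2.5), $F(w)\ge F(x^+)+\langle g+e,w-x^+\rangle$. Now use $\|w-x^+\|\le1$ and the identities $\langle g,y-x^+\rangle=|y-x^+|^2=|g|_*^2$. ■

### 2.2 The algorithm

The following two lemmas are proved in the appendix. The first provides the direction of extrapolation.

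**Lemma 2.2** *Let $R>0$. To each nonempty compact convex set $K\subset\{\|v\|_p\le R\}$ one can assign a point $z(K)\in K$ with the following property. If $K_0\supset\dots\supset K_n$ and $|z(K_{t+1})-z(K_t)|\ge R\sqrt{\beta/m}$ for all $t<n$, then $n\le C\Theta^2m$.*

**Lemma 2.3** *Suppose that $x,w\in X$ satisfy*
$$h(w)\le h(c)\quad\text{and}\quad h(w)<h(x)+\langle\nabla h(x),w-x\rangle . \tag{2.9}$$
*Let $v=(x-w)/\|x-w\|$. Then $f\le f(c)-\delta$ at one of the four points $w\pm6\ell v$, $w\pm12\ell v$.*

> **(IPIDF): Inertial Proximal algorithm with Increasing Dry Friction**
>
> *Initialize:* $x_0=c$.
>
> *Stage $j=0,\dots,J-1$.* Set $F=h+r_{j+1}\|\cdot-x_j\|_p$, $x=x_j$ and $K=\{\|v\|_p\le R_j\}$. Use Lemma 2.2 with $R=R_j$. Repeat the following until $K$ is empty or more than $8/\theta$ slips have occurred.
>
> 1. Set $y=(1-\theta)x+\theta(x_j+z(K))$, and compute $(x^+,g)$ by Lemma 2.1.
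> 2. *(Slip.)* If $F(x^+)\le F(x)-\theta\delta_j/8$, replace $x$ by $x^+$.
> 3. *(Stick.)* Otherwise, replace $K$ by $\{v\in K:\ \langle g,z(K)-v\rangle\ge|g|_*^2/\theta+\delta_j/4\}$.
>
> At the end of the stage, set $x_{j+1}=x$.
>
> *Last step.* Apply Lemma 2.1 with $\bar x=y=x_J$ and $r=r_J$, and call the resulting point $\hat x$.
>
> *Output.* Return $\hat x$ if it is an $\varepsilon$-equilibrium. Otherwise, let $V$ consist of $c$ and all the points returned by Lemma 2.1. If some pair in $V$ satisfies (2.9), evaluate $f$ at the four points attached to one such pair. Among these points and those of $V$, return a point $c^+$ with $f(c^+)\le f(c)-\delta$, if there is one.

### 2.3 Equilibrium or dissipation

**Theorem 2.1** *The algorithm* (IPIDF) *makes at most $C\Theta^5m$ calls. If $N$ is adapted at $c$, it returns either an $\varepsilon$-equilibrium or a point $c^+$ such that*
$$f(c^+)\le f(c)-\delta,\qquad\|c^+-c\|\le13\ell .$$

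**Proof.** (i) *Number of calls.* Consider a stick that leaves a nonempty set $K'$. Then $g\ne0$, and $z(K')\in K'$ gives

$$|z(K)-z(K')|\ge\frac{|g|_*}\theta+\frac{\delta_j}{4|g|_*}\ge\sqrt{\delta_j/\theta}.$$

On the other hand,

$$\frac{R_j^2\beta}m=\frac{\delta_j}\theta\cdot\frac{16\delta_j\eta}{\varepsilon^2}\le\frac{\delta_j}\theta .$$

By Lemma 2.2, each stage has at most $C\Theta^2m$ sticks. It has at most $8J^2m+1$ slips. Multiplying by $J$ and by the cost of Lemma 2.1 gives the bound.

(ii) *An Ekeland inequality.* Let $N$ be adapted at $c$. All candidates for $c^+$ lie within $13\ell$ of $c$. By Lemma 2.3, it suffices to prove that $\hat x$ is an $\varepsilon$-equilibrium under the following assumption: no pair in $V$ satisfies (2.9), and $f>f(c)-\delta$ on $V$.

We show by induction on $j$ that

$$h(x_j)\le h(u)+r_j\|u-x_j\|_p+\delta_j\qquad\text{for all }u\in V. \tag{2.10}$$

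For $j=0$, this follows from $h\ge f$ and $h(c)=f(c)$. Assume (2.10), and consider stage $j$ with its function $F$. We have $F\ge F(x_j)-\delta_j$ on $V$. So there are at most $8/\theta$ slips, and the stage ends with $K=\emptyset$.

Suppose that some $u\in V$ satisfies $F(u)<F(x_{j+1})-\delta_j/2$. Then $F(u)\le F(x_j)=h(x_j)$. With (2.10), this gives $(r_{j+1}-r_j)\|u-x_j\|_p\le\delta_j$. Hence $u-x_j$ belongs to the initial set $K$.

Consider a stick, with current point $x$. The sequence $h(x_j)$ is nonincreasing, so $h(x)\le h(c)$ and $h(u)\le h(c)$. Since (2.9) is excluded, (2.6) holds for $w=x$ and for $w=u$. Adding these inequalities with weights $1-\theta$ and $\theta$, we obtain

$$\begin{aligned}\theta\langle g,z(K)-(u-x_j)\rangle&\ge F(x^+)-F(x)+\theta\big(F(x)-F(u)\big)+|g|_*^2-\zeta\\&\ge-\frac{\theta\delta_j}8+\frac{\theta\delta_j}2+|g|_*^2-\frac{\theta\delta_j}8 .\end{aligned}$$

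Thus $u-x_j$ survives every cut, which contradicts $K=\emptyset$. Therefore $F(x_{j+1})\le F(u)+\delta_{j+1}$ for all $u\in V$. The triangle inequality now gives (2.10) at rank $j+1$.

(iii) *The last step.* In each stage $F(x_{j+1})\le F(x_j)$. Summing gives the finite length estimate

$$\frac\varepsilon4\sum_{j<J}\|x_{j+1}-x_j\|_p\le h(c)-h(x_J)<\delta,$$

so $\|x_J-c\|<\ell/2$. Let $g$ be the vector computed with $\hat x$. Combining (2.6) for $w=x_J$ with (2.10) for $j=J$ and $u=\hat x$, we get

$$|\hat x-x_J|^2=|g|_*^2\le\delta_J+\zeta\le2\delta_J .$$

By (2.2) and (2.4), $\|\hat x-x_J\|\le\ell/2$ and $\|g\|_q\le\sqrt{12\Theta}\,|g|_*\le\varepsilon/8$. Hence $\hat x$ is interior to $X$, and (2.5) yields

$$\|\nabla f(\hat x)\|_q\le r_J+\frac\varepsilon{4\ell}\|\hat x-c\|+\|g\|_q+\zeta\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon8=\varepsilon .\qquad■$$

## 3 A randomized preconditioner

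### 3.1 Removing strong negative curvature

The following test uses the classical random-start argument [16].

**Lemma 3.1** *There is a randomized test that, given $c$, makes at most $C\Theta\lambda^{-1/2}$ calls and either accepts $c$ or returns $c^+$ with*
$$\|c^+-c\|=\lambda/2,\qquad f(c^+)\le f(c)-\lambda^3/48 .$$
*If $\nabla^2f(c)\not\succeq-\lambda I$, it accepts with probability at most $e^{-4\Theta}$.*

**Proof.** Let $H=\nabla^2f(c)$ and $P(t)=T_k(1-t-\lambda/2)$. Draw $\xi$ uniformly on the unit sphere. Compute $v=P(H)\xi$ to accuracy $\lambda/24$, and normalize the result to a unit vector $u$, chosen arbitrarily if the result is zero. Return one of the points $c\pm\lambda u/2$ if it gives the stated decrease, and accept otherwise.

Suppose that $H$ has an eigenvalue $t_1<-\lambda$. Let $\xi_1$ be the coordinate of $\xi$ along a corresponding unit eigenvector. We have $\mathbb P(|\xi_1|\le t)\le Ct\sqrt d$. By (1.2), a degree $k\le C\Theta\lambda^{-1/2}$ therefore ensures $P(t_1)^2\xi_1^2\ge3/\lambda$ with probability at least $1-e^{-4\Theta}$.

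On this event $\|v\|\ge1$. Since $|P|\le1$ on $[-\lambda/2,1]$,

$$\langle(H+\tfrac\lambda2I)v,v\rangle\le-\tfrac\lambda2P(t_1)^2\xi_1^2+\tfrac32\le0 .$$

As $\|u-v/\|v\|\|\le\lambda/12$, it follows that $\langle Hu,u\rangle\le-\lambda/3$. Taylor's formula gives $\min_\pm f(c\pm\lambda u/2)\le f(c)-\lambda^3/24+\lambda^3/48$. ■

### 3.2 Measuring one spectral scale

Let $\mathcal T=\{2^i\lambda:\ i\ge0,\ 2^i\lambda\le4\}$. This set has at most $2\Theta$ elements. For $\tau\in\mathcal T$, define

$$S_\tau(t)=\frac{\sqrt\tau\,t}{t+\tau},\qquad s_\tau=\big\lceil(\tau/\beta)^{p/(2-p)}\big\rceil .$$

**Lemma 3.2** *Let $\tau\in\mathcal T$ and $a\in\mathbb R^d$. With at most $C\Theta^2s_\tau\tau^{-1/2}$ calls, one can construct a random norm $N_\tau\le2\|\cdot\|$ with the following property. If $A_a\succeq\lambda I$, there is a matrix $B$ with $\|B-S_\tau(A_a)\|\le\sqrt\lambda$ such that, with probability at least $1-e^{-4\Theta}$,*

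$$\tfrac1{10}\|Bv\|\le N_\tau(v)\le\tfrac32\|Bv\|+6\sqrt\beta\,\|v\|_p\qquad\text{for all }v\in\mathbb R^d. \tag{3.1}$$

**Proof.** (i) *Construction.* The function

$$P(t)=S_\tau(t)\Big(1-\frac{T_k(1-t/2)}{T_k(1+\tau/2)}\Big)$$

is a polynomial of degree $k$, because the bracket vanishes at $t=-\tau$. By (1.2), some $k\le C\Theta\tau^{-1/2}$ gives $|P-S_\tau|\le\sqrt\lambda$ on $[0,4]$. Set $B=P(A_a)$. If $A_a\succeq\lambda I$, its spectrum lies in $[\lambda,4]$. Then $\|B-S_\tau(A_a)\|\le\sqrt\lambda$ and $\|B\|\le2\sqrt\tau$.

Write $s=s_\tau$. Let $Z$ be an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries, where $n=\lceil Cs\Theta\rceil$. Since $B$ is symmetric, Lemma 1.2 applied to the rows of $Z$ gives a matrix $Y$ with $\|Y-ZB\|\le\sqrt{\tau/s}$. This takes at most $n(k+1)$ calls. Define

$$\varrho(w)=\sqrt{\tau/s}\,\|w\|_1,\qquad N_\tau(v)=\min_w\big\{\|Yw\|+\varrho(w)+\sqrt\tau\,\|v-w\|\big\}.$$

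This is a norm, and the choice $w=0$ gives $N_\tau\le2\|\cdot\|$. Note that $\|(Y-ZB)w\|\le\varrho(w)$.

(ii) *Sparse vectors.* On a fixed subspace of dimension at most $s$, the singular values of $Z$ lie within $(\sqrt s+t)/\sqrt n$ of $1$ with probability at least $1-2e^{-t^2/2}$, see [11, Theorem II.13]. Apply this to the images under $B$ of the coordinate subspaces of dimension $\min\{s,d\}$. There are at most $d^s$ of them. With probability at least $1-e^{-4\Theta}$, we obtain

$$\tfrac12\|Bw\|\le\|ZBw\|\le\tfrac32\|Bw\|\quad\text{for all }w\text{ with at most }s\text{ nonzero entries.} \tag{3.2}$$

(iii) *Lower bound.* Split any $w$ into blocks $w_0,w_1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\|w_i\|\le\|w_{i-1}\|_1/\sqrt s$ for $i\ge1$. Hence $\sum_{i\ge1}\|Bw_i\|\le2\varrho(w)$. By (3.2),

$$\|Bw\|\le2\|ZBw_0\|+2\varrho(w)\le2\|ZBw\|+8\varrho(w)\le2\|Yw\|+10\varrho(w).$$

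Add $\|B(v-w)\|\le2\sqrt\tau\|v-w\|$ and minimize over $w$.

(iv) *Upper bound.* Let $w$ retain the $s$ largest entries of $v$. Then

$$\|w\|_1\le s^{1-1/p}\|v\|_p,\qquad\|v-w\|\le s^{1/2-1/p}\|v\|_p .$$

Since $\tau s^{1-2/p}\le\beta$, both $\varrho(w)$ and $\sqrt\tau\|v-w\|$ are at most $\sqrt\beta\|v\|_p$. Moreover,

$$\|Yw\|\le\tfrac32\|Bw\|+\varrho(w)\le\tfrac32\|Bv\|+4\sqrt\beta\|v\|_p .$$

Adding the three terms proves (3.1). ■

### 3.3 Combining measurements made at different points

The stiff scales need the most measurements, but those measurements remain valid over the longest distances.

**Theorem 3.1** *Suppose that $A_c\succeq\lambda I$. For each $\tau\in\mathcal T$, let $N_\tau$ be built at a point $a_\tau$ such that*
$$A_{a_\tau}\succeq\lambda I,\qquad\|a_\tau-c\|\le\sqrt{\lambda\tau},$$
*and suppose that (3.1) holds for each $\tau$. If the absolute constant $C_0$ is large enough, the norm defined by*
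$$N(v)^2=500\sum_{\tau\in\mathcal T}\big(N_\tau(v)^2+\lambda\|v\|^2\big) \tag{3.3}$$
*is adapted at $c$.*

**Proof.** We have $S_\tau(A)=\sqrt\tau I-\tau^{3/2}(A+\tau I)^{-1}$. The resolvent identity gives

$$\|S_\tau(A_{a_\tau})-S_\tau(A_c)\|\le\tau^{-1/2}\|A_{a_\tau}-A_c\|\le\sqrt\lambda .$$

So the matrix $B_\tau$ of Lemma 3.2 satisfies $\|B_\tau-S_\tau(A_c)\|\le2\sqrt\lambda$.

Each eigenvalue $t$ of $A_c$ belongs to $[\tau,2\tau]$ for some $\tau\in\mathcal T$, and then $S_\tau(t)^2\ge2t/9$. Therefore

$$\langle A_cv,v\rangle\le\frac92\sum_\tau\|S_\tau(A_c)v\|^2\le\frac92\sum_\tau\big(10N_\tau(v)+2\sqrt\lambda\|v\|\big)^2\le N(v)^2 .$$

Conversely, $S_\tau(t)^2\le t$ for $t\ge0$, and $\lambda\|v\|^2\le\langle A_cv,v\rangle$. Hence $\|B_\tau v\|\le3\langle A_cv,v\rangle^{1/2}$. By (3.1), each term of (3.3) is at most an absolute constant times $\langle A_cv,v\rangle+\beta\|v\|_p^2$. Each term is also at most $5\|v\|^2$. As there are at most $2\Theta$ terms, (2.3) follows. ■

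**Remark 3.1** Estimate (3.1) holds for all vectors at once. It can therefore be applied to later steps, although those steps depend on the measurements.

## 4 Finite length and finite convergence of the randomized algorithm

We now choose

$$\lambda=\ell^{\,2-4\alpha}=\ell^{\,2(2-p)/(p+2)}\in[\ell^{2/3},1]. \tag{4.1}$$

> **(RIPDF): Randomized Inertial Proximal algorithm with Dry Friction**
>
> *Initialize:* $c=0$. The points $a$ and $a_\tau$, $\tau\in\mathcal T$, are undefined. Repeat the following steps, using fresh randomness for each test and each construction.
>
> 1. While $a$ is undefined or $\|c-a\|>\lambda$, run the test of Lemma 3.1 at $c$. If it accepts, set $a=c$. Otherwise replace $c$ by $c^+$.
> 2. For each $\tau$ such that $a_\tau$ is undefined or $\|c-a_\tau\|>\sqrt{\lambda\tau}$, set $a_\tau=c$ and build $N_\tau$ at this point.
> 3. Run (IPIDF) at $c$ with the norm (3.3). If it returns an $\varepsilon$-equilibrium, output it and stop. If it returns $c^+$, replace $c$ by $c^+$. If it returns nothing, stop and report failure.

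**Theorem 4.1** *Let $1\le p<2$, $\nu\in\{2,3\}$, $\Delta\ge1$, $\varepsilon\in(0,1]$, $\chi\in(0,1)$ and $f\in\mathcal F_\nu(d,\Delta)$. Then* (RIPDF) *has the following properties.*

*(i) The polygonal path of the centers $c$ has Euclidean length at most $24000\,\Delta/\varepsilon$.*

*(ii) The algorithm always stops after at most*
$$C\,\Delta\,\varepsilon^{-\sigma_{\rm ran}}\log^5\frac{10^3d\Delta}{\varepsilon\chi}$$
*calls, where $\sigma_{\rm ran}$ is given by (1.1) and $C$ depends only on $p$.*

*(iii) With probability at least $1-\chi$, it outputs a point $x$ with $\|\nabla f(x)\|_q\le\varepsilon$.*

**Proof.** (i) A move in step 1 decreases $f$ by at least $\lambda^2/24\ge\ell^\nu/24=\varepsilon/24000$ per unit length. A move in step 3 decreases $f$ by at least $\delta/(13\ell)=\varepsilon/104$ per unit length. These decreases are checked on function values, so they hold for every outcome of the random draws. The total decrease is at most $\Delta$. Hence the length $\Lambda$ of the path satisfies $\Lambda\le24000\Delta/\varepsilon$.

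(ii) Step 3 is executed at most $1+\Delta/\delta$ times. By Theorem 2.1, its total cost is at most $C\Theta^5\Delta m/(\varepsilon\ell)$.

At most $2\Lambda/\lambda$ tests move the center, and at most $1+\Lambda/\lambda$ tests accept. Since $\lambda^{-3/2}\le1/\ell$, the total cost of step 1 is at most $C\Theta\Delta/(\varepsilon\ell)$.

The norm $N_\tau$ is built at most $1+\Lambda/\sqrt{\lambda\tau}\le C\Delta/(\varepsilon\sqrt{\lambda\tau})$ times. We have $\beta\le\tau\le4$ and $p/(2-p)\ge1$. So the total cost of the scale $\tau$ is at most

$$C\Theta^2\,\frac\Delta\varepsilon\cdot\frac{(\tau/\beta)^{p/(2-p)}}{\tau\sqrt\lambda}\le C\Theta^2\,\frac\Delta\varepsilon\,\beta^{-p/(2-p)}\lambda^{-1/2}.$$

By (2.1) and (4.1),

$$\beta^{-p/(2-p)}\lambda^{-1/2}=m\,\lambda^{-\frac{p+2}{2(2-p)}}=\frac m\ell .$$

Summing over the scales, step 2 costs at most $C\Theta^3\Delta m/(\varepsilon\ell)$.

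Finally, $m=\ell^{-\alpha(\nu-1)+2\alpha(1-2\alpha)}$. Hence $m/(\varepsilon\ell)\le C\varepsilon^{-\sigma_{\rm ran}}$, which proves (ii).

(iii) We have $\Lambda/\lambda\le24e^{3\Theta/2}$. The number of tests and constructions is therefore at most $(2\Theta+3)(1+\Lambda/\lambda)\le e^{3\Theta}$.

Say that a test errs if it accepts a point where $\nabla^2f\not\succeq-\lambda I$. Say that a construction errs if $A_{a_\tau}\succeq\lambda I$ and (3.1) fails. Conditionally on the past, each errs with probability at most $e^{-4\Theta}$. Thus, with probability at least $1-e^{-\Theta}\ge1-\chi$, none errs.

On this event, at the end of step 1 we have $\nabla^2f(a)\succeq-\lambda I$ and $\|c-a\|\le\lambda$. Hence $A_c\succeq\lambda I$. Every $a_\tau$ is such a center, so Theorem 3.1 applies at each execution of step 3. By Theorem 2.1, failure is never reported. Since the algorithm stops, it outputs an $\varepsilon$-equilibrium. ■

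**Remark 4.1** Take $p=1$ and $\nu=2$, and ignore logarithms. There are at most $\Delta\varepsilon^{-3/2}$ local problems, up to a constant, and each costs $m\asymp\varepsilon^{-1/9}$ calls. The cost of maintaining the scale $\tau$ is then independent of $\tau$, and (4.1) makes it equal to $m$ per local problem.

**Remark 4.2** With $\lambda=1$, the norm $2\|\cdot\|$ is adapted at every point, so steps 1 and 2 can be dropped. The resulting deterministic algorithm has exponent $\sigma_{\rm det}$. The gain in Theorem 4.1 thus comes from the preconditioner.

## 5 Comparison with deterministic algorithms

A deterministic algorithm chooses each query, and its output, as an arbitrary function of the previous answers.

**Theorem 5.1** *Let $1\le p<2$ and $\nu\in\{2,3\}$. There are constants $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\Delta\ge1$ and $d\ge C\Delta^2\varepsilon^{-2\sigma_{\rm det}}$. Then every deterministic algorithm that finds an $\varepsilon$-equilibrium of each $f\in\mathcal F_\nu(d,\Delta)$ makes at least $C^{-1}\Delta\varepsilon^{-\sigma_{\rm det}}$ calls in the worst case.*

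**Proof.** (i) *A chain.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ such that $\psi(0)=0$, $\psi=1$ on $(-\infty,-\frac14]\cup[\frac14,1]$, and $\psi=0$ on $[2,\infty)$. Put $\Upsilon(t)=\int_t^2\psi\ge0$.

Let $M\ge1$ and $n\ge\max\{M,2\}$ be integers. Set $b_j=1$ if $M$ divides $j$, and $b_j=M^{-1/p}$ otherwise. For $w\in\mathbb R^{nM}$, write $\xi_0=1$ and $\xi_j=w_j/b_j$, and define

$$G(w)=\frac M2\sum_{j=1}^{nM}(\xi_j-\xi_{j-1})^2+\sum_{k=1}^n\Upsilon(\xi_{kM}).$$

Since $1+2/p=1/\alpha$, there is an absolute constant $C_1\ge3$ such that

$$G(0)-\inf G\le3n,\qquad\|\nabla^2G\|\le C_1M^{1/\alpha},\qquad\|\nabla^3G\|,\ \|\nabla^4G\|\le C_1. \tag{5.1}$$

Moreover, $\Upsilon'(0)=0$ implies, for $t\ge1$,

$$w_j=0\ \text{ for all }j\ge t\quad\Longrightarrow\quad\partial_jG(w)=0\ \text{ for all }j>t. \tag{5.2}$$

(ii) *The gradient stays large.* We claim that

$$w_j=0\ \text{ for all }j\ge(n-1)M\quad\Longrightarrow\quad\|\nabla G(w)\|_q\ge1/24. \tag{5.3}$$

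Suppose not. For $1\le k<n$, the vector with entries $b_j(1-|j-kM|/M)_+$ has $\ell_p$ norm at most $3$. Its scalar product with $\nabla G(w)$ is

$$2\xi_{kM}-\xi_{(k-1)M}-\xi_{(k+1)M}-\psi(\xi_{kM}).$$

Set $y_i=\xi_{(n-i)M}$ and $d_i=y_{i+1}-y_i$. Then $y_0=y_1=0$, $y_n=1$, and

$$d_i\le d_{i-1}+\tfrac18-\psi(y_i)\qquad(1\le i<n). \tag{5.4}$$

Let $k$ be the first index with $y_k\ge1$. Let $i$ be the smallest index such that $d_i,\dots,d_{k-1}$ are all positive. Then $i\ge1$ and $d_{i-1}\le0<d_i$. So (5.4) and $y_i<1$ force $|y_i|<1/4$.

Let $j$ be the first index after $i$ with $y_j\ge1/4$. We have $d_{j-2}\le1/2$: either $j-2=i-1$, or both $y_{j-2}$ and $y_{j-1}$ lie in $(-\frac14,\frac14)$. Thus $d_{j-1}\le5/8$ and $y_j<7/8$. It follows that $j<k$ and $\psi(y_j)=1$. Then (5.4) gives $d_j<0$, a contradiction. This proves (5.3).

(iii) *Scaling.* For $\varepsilon$ small enough, set

$$s=(48C_1\varepsilon)^{1/\nu}\le\tfrac12,\qquad M=\lfloor s^{-\alpha(\nu-1)}\rfloor,\qquad n=\lfloor\Delta s^{-\nu-1}\rfloor .$$

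For a matrix $U$ with orthonormal columns $u_1,\dots,u_{nM}\in\mathbb R^d$, put

$$f_U(x)=C_1^{-1}s^{\nu+1}G(U^\top x/s).$$

By (5.1), $f_U\in\mathcal F_\nu(d,\Delta)$. Both $nM$ and $(n-1)M$ are of order $\Delta\varepsilon^{-\sigma_{\rm det}}$.

(iv) *Choice of $U$.* Reserve $nM$ disjoint groups of $2nM$ coordinates. Suppose that the algorithm always makes fewer than $(n-1)M$ calls, and regard its output as one more query.

After seeing the query $x^t$, choose a unit vector $u_t$ that is supported in the $t$-th group, is orthogonal to $x^1,\dots,x^t$, and satisfies $\|u_t\|_\infty\ge1/\sqrt2$. Such a vector exists. Indeed, the orthogonal projector $\Pi$ onto the subspace defined by the first two conditions has trace at least $nM$. Hence $\Pi_{ii}\ge1/2$ for some $i$, and the normalized $i$-th column of $\Pi$ is suitable. After the last query, choose the remaining columns in the same way, orthogonal to all queries.

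We have $\langle u_j,x^t\rangle=0$ for $j\ge t$. By (5.2), the answer at $x^t$ depends only on $u_1,\dots,u_t$, so the construction is consistent. The supports being disjoint, $\|Uv\|_q\ge\|v\|_q/\sqrt2$ for all $v$. By (5.3), the output $x$ satisfies

$$\|\nabla f_U(x)\|_q\ge\frac{s^\nu}{24\sqrt2\,C_1}=\sqrt2\,\varepsilon>\varepsilon,$$

which is a contradiction. ■

**Corollary 5.1** *Let $1\le p<2$, $\nu\in\{2,3\}$, $\Delta=1$ and $d=\lceil C\varepsilon^{-2\sigma_{\rm det}}\rceil$, with $C$ as in Theorem 5.1. For small $\varepsilon$, the deterministic complexity of finding an $\varepsilon$-equilibrium in $\mathcal F_\nu(d,1)$ exceeds the randomized complexity, at success probability $2/3$, by a factor of order at least*
$$\varepsilon^{-2\alpha(1-2\alpha)/\nu}\big/\log^5(1/\varepsilon).$$

**Proof.** Combine Theorems 4.1 and 5.1, noting that $\log d=O(\log(1/\varepsilon))$. ■

## 6 Conclusion, perspective

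For the smooth high-dimensional classes considered here, the shape of the friction decides whether randomization changes the complexity exponent. Among the potentials $\varepsilon\|\cdot\|_p$ with $1\le p\le2$, it does so exactly when $p<2$. The case $p<2$ is Corollary 5.1, and the case $p=2$ follows from [8, 18, 23, 24].

Three questions remain open. First, we have proved no lower bound for randomized algorithms when $p<2$, so we do not know whether $14/9$ and $40/27$ are optimal. Second, (RIPDF) solves auxiliary convex programs, evaluates Gaussian integrals and takes very small finite differences. Its arithmetic cost and its behavior under errors have not been studied. Third, the steps along negative curvature use the smoothness of the whole objective, so the composite problems of [2, Section 6] require another argument.

## A Auxiliary results

### A.1 Proof of Lemma 2.2

We follow the lifting of [21]. The regularizer is placed on the sum of the two components, so that the $\ell_2$ and $\ell_p$ movements are controlled together.

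Set $\rho_1=Rm^{1-1/p}$ and $\rho_2=Rm^{1/2-1/p}$. Every $v$ with $\|v\|_p\le R$ can be written $v=u+w$ with $\|u\|_1\le\rho_1$ and $\|w\|\le\rho_2$: put in $u$ the entries of magnitude larger than $Rm^{-1/p}$. For $\xi\in\mathbb R^d$, define

$$W_K(\xi)=\min\Big\{\frac{\langle\xi,u\rangle}{\rho_1}+\frac{\|w\|^2}{2\rho_2^2}+\frac{\omega(u+w)}{R^2}\ :\ u+w\in K,\ \|u\|_1\le\rho_1,\ \|w\|\le\rho_2\Big\}.$$

The objective is strictly convex, so the minimizer $(u_K(\xi),w_K(\xi))$ is unique. For a standard Gaussian vector $\xi$, set

$$z(K)=\mathbb E[u_K(\xi)+w_K(\xi)]\in K .$$

The function $W_K$ is Lipschitz, with gradient $u_K/\rho_1$. Gaussian integration by parts gives $\mathbb Eu_K=\rho_1\mathbb E[\xi W_K]$.

Put $D_t=W_{K_{t+1}}-W_{K_t}\ge0$ and $\bar D_t=\mathbb ED_t$. Since $-\|\xi\|_\infty\le W_K\le\|\xi\|_\infty+\frac12+4\Theta$, we have

$$\sum_{t<n}\bar D_t\le C\Theta,\qquad(\mathbb ED_t^2)^{1/2}\le C\Theta. \tag{A.1}$$

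Let $u'$, $w'$ and $z'$ be the increments of $u_K$, $w_K$ and $z(K)$ from $K_t$ to $K_{t+1}$. The minimizer for $K_{t+1}$ is feasible for $K_t$. Strong convexity therefore gives

$$D_t\ge\frac{\|w'\|^2}{2\rho_2^2}+\frac{\|u'+w'\|_p^2}{2R^2}.$$

By Jensen's inequality,

$$\|\mathbb Ew'\|\le\rho_2\sqrt{2\bar D_t},\qquad\|z'\|_p\le R\sqrt{2\bar D_t}. \tag{A.2}$$

For a unit vector $v$ and $b>0$, the Cauchy–Schwarz inequality and (A.1) give

$$\mathbb E[\langle v,\xi\rangle D_t]\le b\bar D_t+\mathbb E[(\langle v,\xi\rangle-b)_+D_t]\le b\bar D_t+C\Theta e^{-b^2/4}.$$

Since $m\le e^\Theta$, some $b\le C\Theta$ makes the last term at most $1/(4m)$. Hence

$$\|\mathbb Eu'\|\le\rho_1\Big(C\Theta\bar D_t+\frac1{4m}\Big). \tag{A.3}$$

By (2.1), $\sqrt\lambda\rho_2=R\sqrt\beta$ and $\sqrt\lambda\rho_1=R\sqrt{\beta m}$. Also $|z'|\le2\sqrt\lambda\|z'\|+\sqrt{8\beta\Theta}\|z'\|_p$. Combining (A.2) and (A.3) with the hypothesis, we get

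$$1\le\frac{|z'|}{R\sqrt{\beta/m}}\le\frac12+C\Theta m\bar D_t+C\sqrt{\Theta m\bar D_t}.$$

Thus $\bar D_t\ge1/(C\Theta m)$ for each $t<n$, and (A.1) gives $n\le C\Theta^2m$. ■

### A.2 Proof of Lemma 2.3

Let $\varphi(t)=f(w+tv)-f(w)$. By (2.9), $h$ is not convex on the segment $[w,x]$. So there is $t_0\in[0,2\ell]$ with

$$\varphi''(t_0)<-\frac\varepsilon{4\ell}=-250\eta. \tag{A.4}$$

Let $P(t)=a_1t+a_2t^2+a_3t^3$ be the Taylor polynomial of $\varphi$ of order $\nu$ at $0$, with $a_3=0$ if $\nu=2$. Put $T=12\ell$. Then

$$|\varphi-P|\le864\,\ell^{\nu+1}\ \text{ on }[-T,T],\qquad|\varphi''(t_0)-P''(t_0)|\le2\eta .$$

Suppose that the conclusion fails. Since $f(w)\le h(w)\le f(c)$, we have $\varphi\ge-\delta=-125\ell^{\nu+1}$ at $\pm T$ and $\pm T/2$. Hence $P\ge-\kappa$ at these four points, where $\kappa=10^3\ell^{\nu+1}$. This reads

$$|a_1T+a_3T^3|\le a_2T^2+\kappa,\qquad|a_1T+\tfrac14a_3T^3|\le\tfrac12a_2T^2+2\kappa .$$

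The triangle inequality gives $|a_3|T\le2a_2+4\kappa/T^2$. As $t_0\le T/6$, we obtain

$$P''(t_0)\ge2a_2-|a_3|T\ge-4\kappa/T^2\ge-28\eta .$$

So $\varphi''(t_0)\ge-30\eta$, which contradicts (A.4). ■
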